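# A square-root law for Pólya tree deconvolution under the linear model

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the linear model $\boldsymbol Y=X\boldsymbol\beta+\boldsymbol\epsilon$, with $n$ coefficients drawn i.i.d. from an unknown distribution $G_0$ that has an $\alpha$-Hölder density. Shenoy and Weinstein (2026) showed that, when the effective noise vanishes quickly, a Pólya tree posterior of depth $L$ resolves $G_0$ down to the cell width $2^{-L}$. We ask what the resolution is when the noise does not vanish, and find that about half of the levels are lost. For orthogonal designs and densities that are not flat at an endpoint, the Wasserstein and Kolmogorov errors have exact order $(L2^L)^{-1/2}+\log\log n/\log n$, for every sequence $L\to\infty$. When the first term dominates we obtain the limiting constants. In that regime a posterior draw with $K=2^L$ cells collapses onto about $\sqrt{\alpha K\log K/2}$ spikes, which follow the arcsine law like the nodes of a Gauss quadrature rule. The upper bound, and the lower bound for deep trees, hold for every well-conditioned design.

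## 1 Introduction

Empirical Bayes methods treat a large collection of unobserved parameters as a sample,
$$\beta_{0j}\overset{iid}{\sim}G_0,\qquad j=1,\dots,n,\tag{1}$$
and learn $G_0$ from noisy data. In the normal sequence model each $\beta_{0j}$ is observed once, with Gaussian error of fixed variance. There the minimax Wasserstein rate over distributions on a bounded interval is $\log\log n/\log n$, and it is attained by matching moments (Wu and Yang, 2020). For Dirichlet process posteriors, Nguyen (2013) obtained the rate $(\log n)^{-1/2}$.

A more recent literature replaces the sequence model by
$$\boldsymbol Y\mid\boldsymbol\beta_0\sim\mathcal N(X\boldsymbol\beta_0,\sigma^2I_m),\qquad X\in\mathbb R^{m\times n}.\tag{2}$$
Mukherjee et al. (2023) and Fan et al. (2023) proved consistency of the nonparametric maximum likelihood estimator (NPMLE). Fan et al. (2026) gave a moment estimator that is consistent even for some $m=o(n)$. Han and Zhang (2026) obtained the Wasserstein rate $(\log n)^{-1/2}$ for a composite likelihood estimator under well-conditioned designs, allowing unbounded support.

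On the Bayesian side, Weinstein et al. (2025) give $G_0$ a Pólya tree prior truncated at depth $L$, which is a prior on histograms with $K=2^L$ equal cells. Shenoy and Weinstein (2026), building on Castillo (2017), proved sup-norm contraction for the density when $\lambda_{\min}(X^\top X)/\sigma^2\gg n^{3/2}$. Their argument recovers the individual coefficients, and they point out that it says nothing at a fixed noise level.

This article studies the fixed-noise regime and asks: **how accurately does a tree of depth $L$ determine the distribution function $G_0$?** The usual bias–variance reasoning suggests a statistical term plus the approximation error, and the model contains a distribution function within $O(K^{-1-\alpha})$ of $G_0$. We show that this reasoning fails. The error due to truncation has order $(K\log K)^{-1/2}$, even when the density is linear. The reason is that the likelihood matches as many moments of $G_0$ as it can. A histogram with equal cells can match only about $\sqrt{2\alpha K\log K}$ of them, and in reaching this limit it empties almost all of its cells.

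The proofs draw on two older lines of work. Positive quadrature on $K$ equispaced nodes has degree of order $\sqrt K$ (Wilson, 1970), and polynomials of degree $d$ bounded at such nodes can grow like $e^{cd^2/K}$ between them (Coppersmith and Rivlin, 1992; see also Platte et al., 2011). We need a version for histograms with the sharp constant. Separately, the gradient function of Lindsay (1983) was used by Polyanskiy and Wu (2020) to show that the NPMLE has $O(\log n)$ atoms. We use the same function, but the sparsity found here is caused by misspecification, and the number of spikes does not depend on $n$.

Sections 2 and 3 describe the model and the prior. Section 4 states the results and Section 5 outlines the proofs, which are given in full in the appendices.

## 2 Data-generating model and problem setup

The data follow (1) and (2), with $X$ fixed and $\sigma^2$ known. After an affine change of variable the known support is $[0,1]$. As in Shenoy and Weinstein (2026), $G_0$ has a density $g_0$ satisfying
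$$0<m_0\le g_0\le M_0,\qquad |g_0(x)-g_0(y)|\le L_0|x-y|^\alpha$$
for some $\alpha\in(0,1]$. This is assumed throughout. One of our lower bounds also requires that the exponent $\alpha$ be attained at an endpoint:

**(E)** $g_0$ is monotone near $0$ and $\liminf_{x\downarrow0}x^{-\alpha}|g_0(2x)-g_0(x)|>0$, or the same is true of $g_0(1-\cdot)$.

A $C^1$ density satisfies (E) with $\alpha=1$ as soon as $g_0'(0)\ne0$ or $g_0'(1)\neq0$. Truncated normal densities and non-constant linear densities are examples.

Put $A=X^\top X/\sigma^2$. We call the design *well-conditioned* if

**(W)** $\lambda_-I_n\preceq A\preceq\lambda_+I_n$ for constants $0<\lambda_-\le\lambda_+<\infty$.

The case $A=\lambda I_n$, with $\lambda>0$ fixed, is the normal sequence model.

We identify distributions with their distribution functions. Thus $\|G-G_0\|_\infty$ is the Kolmogorov distance, and the Wasserstein distance is $W_1(G,G_0)=\int_0^1|G-G_0|\le\|G-G_0\|_\infty$. All limits are taken as $n\to\infty$, with $m$, $X$, $\sigma$ and $L$ depending on $n$.

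## 3 The hierarchical Bayes model

### 3.1 The truncated Pólya tree prior

Let $I^l_k$, $0\le k<2^l$, be the dyadic cells of level $l$. For $l<L$, the cell $I^l_k$ passes a fraction $V_{l,k}$ of its mass to its left child. The $V_{l,k}$ are independent and uniform on $[0,1]$, and mass is spread evenly within each of the $K=2^L$ terminal cells. This defines a prior $\Pi_L$ on the set $\mathcal H_K$ of histograms with $K$ equal cells. We write $g$ for such a histogram and $G$ for its distribution.

By a change of variables, the masses of the first $2^l-1$ cells of level $l\le L$ have joint Lebesgue density
$$\prod_{i<l}\prod_{k<2^i}G(I^i_k)^{-1}\ \ge\ 1\tag{3}$$
on the simplex.

### 3.2 Posterior distribution

The working model draws $G\sim\Pi_L$, then i.i.d. coefficients from $G$, and then $\boldsymbol Y$ from (2). Its law is denoted by $\mathbb P_L$ and its posterior by $\Pi_L(\cdot\mid\boldsymbol Y)$.

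Let $\mathbb Q$ be the joint law of data generated under $g_0$ and a draw $G$ from the resulting posterior. A property holds *a posteriori* if its $\mathbb Q$-probability tends to one, that is, if
$$\mathbb E_{g_0}\big[\Pi_L(\text{the property holds}\mid\boldsymbol Y)\big]\to1 .$$

## 4 Main results

Define
$$D=\sqrt{2\alpha K\log K},\qquad d_n=\frac{\log n}{\log\log n},\qquad \rho(x)=\sqrt{x(1-x)}\,g_0(x).$$
Here $D$ will turn out to be the number of moments the tree can reproduce, and $d_n$ is the number the data can estimate.

### 4.1 Review: vanishing noise

Shenoy and Weinstein (2026, Theorem 4.2) take $L$ to be the largest depth for which $2^L\le c(n/\log n)^{1/(2\alpha+1)}$ and $(2^L/L)^{3/2}\le c\lambda_{\min}(A)n^{-3/2}$, with $c$ small. They show that if $L\to\infty$, then a posteriori
$$\|g-g_0\|_\infty\le C\big(K^{-\alpha}+\sqrt{LK/n}\big).$$
Every cell then receives its correct mass up to a factor $1+o(1)$. Under (W), no growing depth meets their condition.

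### 4.2 Posterior contraction at a fixed noise level

The first result covers all depths and all well-conditioned designs.

**Theorem 4.1 (Posterior contraction).** *Assume (W) and $L\to\infty$. For every $\eta>0$, a posteriori,*
$$\|G-G_0\|_\infty\le(1+\eta)\frac{\pi\max\rho}{\min\{D,d_n\}}.$$

Our main theorem shows that the term $1/D$ is attained, constant included, and describes the posterior draws.

**Theorem 4.2 (Square-root law).** *Assume (E) and $L\to\infty$. Suppose that, for some constants $\lambda,\gamma>0$,*
$$\omega_n:=\|A-\lambda I_n\|_{\rm op}+n^{-1}\le D^{-(1+\gamma)D}.\tag{4}$$
*Then, in $\mathbb Q$-probability,*
$$D\,W_1(G,G_0)\to\frac\pi2\int_0^1\rho(x)\,dx,\qquad D\,\|G-G_0\|_\infty\to\pi\max\rho .$$
*Moreover, for every $\eta>0$, a posteriori $G$ gives mass at least $1-\eta$ to a union of at most $(1+\eta)D/2$ intervals, each of length at most $\eta/D$.*

For $A=\lambda I_n$, condition (4) holds whenever $\limsup D/d_n<1$. Neither limit depends on the noise level. By Lemma B.1 the number of spikes is asymptotic to $D/2$, and their locations follow the arcsine law. The shape of $g_0$ shows in their masses.

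For deep trees the other term is attained, at every $g_0$, however smooth.

**Theorem 4.3 (Deep trees).** *Assume either (i) condition (W) and $\liminf D/d_n>1$, or (ii) $A=\lambda I_n$ and $K/d_n\to\infty$. Then there is $c>0$ such that $W_1(G,G_0)\ge c/d_n$ a posteriori.*

**Corollary 4.4 (Exact rate at every depth).** *Assume (E), $A=\lambda I_n$ and $L\to\infty$. There are $c,C>0$ such that, a posteriori,*
$$c\,r_n\le W_1(G,G_0)\le\|G-G_0\|_\infty\le C\,r_n,\qquad r_n=\frac1{\sqrt{L2^L}}+\frac{\log\log n}{\log n}.$$
*In particular, the rate $\log\log n/\log n$ is attained if and only if $2^L\gtrsim(\log n)^2/(\log\log n)^3$.*

*Proof.* Theorem 4.1 gives the upper bound. For the lower bound, apply Theorem 4.2 along the indices with $D\le d_n/2$, and Theorem 4.3(ii) along the others. ∎

**Remark 4.5 (A remedy).** The loss comes from using equal cells. If the level-$l$ cells have endpoints $\sin^2(\pi k/2^{l+1})$, then Theorem 4.1 holds with $c2^L$ in place of $D$ (Appendix C.3). About half as many levels then suffice.

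**Remark 4.6 (Scope).** The lower bound of order $1/D$ is proved only for the nearly orthogonal designs in (4), because its proof uses concavity of the sequence-model log-likelihood. We do not know whether it holds under (W) alone. We also make no claim that $1/d_n$ is the minimax rate over the Hölder class.

### 4.3 Random designs

**Corollary 4.7 (Gaussian designs).** *Let $X$ have i.i.d. $\mathcal N(0,1)$ entries, independent of the coefficients and the noise. Let $\sigma^2=m/\lambda$ and $L\to\infty$, and include the randomness of $X$ in $\mathbb Q$.*

*(a) If $\liminf m/n>1$, the conclusion of Theorem 4.1 holds. If also $\liminf D/d_n>1$, so does that of Theorem 4.3.*

*(b) If (E) holds and $\sqrt{n/m}+n^{-1}\le D^{-(1+\gamma)D}$ for some $\gamma>0$, the conclusions of Theorem 4.2 hold.*

*Proof.* For each $\epsilon>0$, with probability tending to one all singular values of $X$ lie within $(1+\epsilon)\sqrt n$ of $\sqrt m$ (Vershynin, 2012, Corollary 5.35). For small $\epsilon$ this event implies (W) in case (a), and (4) with $\gamma/2$ in case (b). The theorems apply along every sequence of designs in these events, and hence uniformly over them. ∎

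## 5 Proof sketch

**Step 1. Counting the moments of a histogram.** Some member of $\mathcal H_K$ matches $(1-\epsilon)D$ moments of $G_0$. Under (E), none comes close to matching $(1+\epsilon)D$. The threshold arises from balancing the local approximation error $K^{-\alpha}$ against the factor $e^{d^2/2K}$ by which a polynomial of degree $d$ can exceed its values on the grid (Appendix A).

**Step 2. The posterior matches these moments.** Under (W), the regression experiment lies between two sequence experiments. The less noisy one gives a prior mass bound and the noisier one gives tests. It follows that posterior draws nearly match $(1-\epsilon)\min\{D,d_n\}$ moments (Appendix C).

**Step 3. Posterior draws are sparse.** Under (4), the gradient of the log-likelihood at the best histogram is very close to a polynomial of degree about $D$. Its cell averages are nonnegative, and they nearly vanish wherever a posterior draw has mass. Each spike therefore uses up two zeros, which leaves room for about $D/2$ spikes (Appendix D).

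**Step 4. Conclusion.** Matching $D$ moments with $D/2$ spikes is extremal, and it forces $G-G_0$ to be locally a sawtooth. This gives the constants (Appendix B). For deep trees, the likelihood constrains only $O(d_n)$ linear functionals of $G$. Many splits at a level with $Cd_n$ cells therefore stay away from $1/2$, which gives Theorem 4.3 (Appendix E).

## Appendix A. The moments of a histogram

Throughout the appendices, the constants $C,c>0$ may depend on $g_0$, on the design constants, and on fixed small parameters $\epsilon,\eta$. Norms of polynomials are taken over $[0,1]$. Define
$$\Delta_t(G)=\sup\Big\{\Big|\int P\,d(G-G_0)\Big|:\ \deg P\le t,\ \|P\|_\infty\le1\Big\}.$$

We use the Markov and Bernstein inequalities (see Ditzian and Totik, 1987). If $\deg P\le d$, then
$$|P^{(i)}(x)|\le C\min\Big\{d^2,\frac d{\sqrt{x(1-x)}}\Big\}^i\|P\|_\infty\qquad(i=1,2),$$
$$\|P'\|_1\le Cd^2\|P\|_1,\qquad\big\|\sqrt{x(1-x)}\,P'\big\|_1\le Cd\|P\|_1 .$$
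Let $\mathsf P_j$ be the Legendre polynomial on $[0,1]$ with $\mathsf P_j(0)=1$, so that $|\mathsf P_j|\le1$ and $\int\mathsf P_j^2=1/(2j+1)$.

### A.1 Preliminaries

**Lemma A.1.** *If $d$ is a large integer and $\Delta_d(G)\le d^{-4}$, then for all $x\in[0,1]$,*
$$|G(x)-G_0(x)|\le C\big(\sqrt{x(1-x)}/d+d^{-2}\big).$$

*Proof.* Put $\tilde g=g_0+\sum_{j\le d}(2j+1)\mathsf P_j\int\mathsf P_j\,d(G-G_0)$. Then $\|\tilde g-g_0\|_\infty\le4d^{-2}$, so $\tilde g$ is a density bounded by $2M_0$. Its first $d$ moments are those of $G$. For two distributions sharing $d$ moments, the Chebyshev–Markov–Stieltjes inequality (Lindsay and Basak, 2000) states that
$$|G(x)-\tilde G(x)|\le\min\Big\{\int p^2\tilde g:\ \deg p\le d/2,\ p(x)=1\Big\}.$$
The right side is at most $2M_0$ times the Legendre Christoffel function, which is $O(\sqrt{x(1-x)}/d+d^{-2})$ (Nevai, 1979). ∎

We next use the classical beta–binomial link between Legendre and Hahn polynomials (see Diaconis et al., 2008). Write $(a)_i$ for the rising factorial. For integers $0\le j\le N$ and real $u\in[0,N]$, let $B_u\sim\mathrm{Beta}(u+1,N-u+1)$ and
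$$h_j(u)=\mathbb E\,\mathsf P_j(B_u)=\sum_{i=0}^j\frac{(-j)_i(j+1)_i}{i!^2}\frac{(u+1)_i}{(N+2)_i}.\tag{5}$$
This is a polynomial of degree $j$, and $|h_j|\le1$ on $[0,N]$. If $\deg p<j$, then
$$\sum_{k=0}^Np(k)h_j(k)=(N+1)\int\mathsf P_j(x)\,\mathbb E\,p(\mathrm{Bin}(N,x))\,dx=0 .$$
Hence $h_j$ is a multiple of the Hahn polynomial ${}_3F_2(-j,j+1,-u;1,-N;1)$. Comparing leading coefficients shows that the multiple is $\mu_j=\prod_{i=1}^j\frac{N+1-i}{N+1+i}$. The Hahn orthogonality relation (Koekoek et al., 2010, §9.5) becomes
$$\sum_{k=0}^Nh_i(k)h_j(k)=\mathbb 1\{i=j\}\frac{(N+1)\mu_j}{2j+1}.\tag{6}$$
The $\mu_j$ decrease in $j$, and $\mu_j\sim e^{-j^2/N}$ when $j=O(\sqrt{N\log N})$.

The hypergeometric form can be written $h_j(u)=\sum_i\pi_i(-u)_i/i!$, with $\pi_i\ge0$ and $\pi_0=\mu_j$. Comparing with (5) at $u=-1$ and $u=-2$ gives
$$\sum_i\pi_i=1,\qquad\sum_i\pi_i(i+1)=1+\frac{j(j+1)}{N+2}.$$
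For $u\in[0,1]$ and $i\ge1$ we have $-(-u)_i/i!\ge u(1-u)(i+1)^{-2}$. Jensen's inequality therefore yields
$$-h_j(u)\ge u(1-u)\Big(1+\frac{j(j+1)}{N+2}\Big)^{-2}-2\mu_j,\qquad0\le u\le1.\tag{7}$$

### A.2 The sharp threshold

**Proposition A.2.** *Fix $\epsilon\in(0,1)$ and let $K$ be large.*

*(i) Some $g\in\mathcal H_K$ with $g\ge m_0/2$ satisfies $\Delta_{(1-\epsilon)D}(G)=0$.*

*(ii) Under (E), every $g\in\mathcal H_K$ satisfies $\Delta_{(1+5\epsilon)D}(G)>K^{-3}$.*

*Proof of (i).* Let $d=\lfloor(1-\epsilon)D\rfloor$. By Farkas' lemma it suffices to show that $\int Pg_0\ge\frac{m_0}2\int P$ for every $P$ of degree at most $d$ whose $K$ cell integrals are nonnegative. Since $d<K$, these integrals all vanish only if $P=0$, so we may assume $\int P=1$.

Put $R(x)=\int_0^xP$ and $S(u)=R(\frac{u+1}K)-R(\frac uK)$. Then $0\le R\le1$ on the grid $\{k/K\}$, and $\sum_{k<K}S(k)^2\le1$. Expand $S$ in the $h_j$ with $N=K-1$. By (6) and Cauchy–Schwarz,
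$$\sup_{[0,K-1]}|S|\le\frac{d+1}{\sqrt{K\mu_d}}=K^{\alpha(1-\epsilon)^2+o(1)}.$$

Let $U=\lceil C\log K\rceil$ with $C$ large, and let $J=[U/K,1-U/K]$. Bernstein's inequality gives $|R'|\le K\|R\|_\infty/2$ on $J$, so $|R|\le1+\|R\|_\infty/2$ there. Any other point of $[0,1]$ reaches $J$ in at most $U$ steps of length $1/K$. Hence
$$\|R\|_\infty\le2+2U\sup|S|\le K^{\alpha(1-\epsilon)^2+o(1)}.$$
Integrating the pointwise bound on $R''$ gives $\|P'\|_1\le Cd^2\log d\,\|R\|_\infty$.

Let $\bar g_0$ be the histogram of cell averages of $g_0$. Since $g_0-\bar g_0$ has mean zero on each cell,
$$\Big|\int P(g_0-\bar g_0)\Big|\le L_0K^{-1-\alpha}\|P'\|_1\le K^{\alpha(1-\epsilon)^2-\alpha+o(1)}\to0 .$$
On the other hand $\int P\bar g_0\ge m_0$, which proves (i).

*Proof of (ii).* By reflection we may assume that (E) holds at $0$. We construct a polynomial that is very small on the grid but not inside the first cell. Put $d=\lceil(1+\epsilon)D\rceil$, $s=\lceil\epsilon D\rceil$, $q=\lfloor\sqrt K\rfloor$ and $N=K$. With $T_j$ the Chebyshev polynomials, define
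$$Q(x)=-\frac1s\sum_{j=d}^{d+s-1}h_j(Kx),\qquad w(x)=T_s\Big(1+\frac{2(1-Kx)}{K-1}\Big)^2,\qquad v(x)=\frac{1-T_q(1-2x)}{2q^2x}.$$
For large $K$ these polynomials have the following properties.

- $|Q|\le1$ on $[0,1]$. By (6), $|Q|\le\mu_d^{1/2}\le K^{-\alpha(1+2\epsilon)}$ on the grid. By (7), $Q\ge-2\mu_d$ on $[0,\frac1K]$ and $Q\ge c(\log K)^{-2}$ on $[\frac1{4K},\frac1{2K}]$.
- $0\le w\le1$ on $[\frac1K,1]$. Since $s/\sqrt K\asymp\sqrt{\log K}$, we also have $w\le K^{o(1)}$ on $[0,1]$ and $w\ge(\log K)^4$ on $[0,\frac1{2K}]$.
- $v$ is a Fejér kernel, so $0\le v\le\min\{1,(q^2x)^{-1}\}$ on $[0,1]$ and $v\ge4/\pi^2$ on $[0,\frac1K]$.

The product $R=Qwv^4$ has degree at most $(1+5\epsilon)D$, and $\|R'\|_\infty\le K^{1+o(1)}$. Furthermore,
$$|R(k/K)|\le K^{-\alpha(1+\epsilon)}(1+k)^{-4},\qquad|R'(x)|\le\frac{CK\log K}{(Kx)^{3}}\quad\text{for }x\ge\tfrac1K.\tag{8}$$
The second bound uses Markov's inequality for $Qw$ on $[\frac1K,1]$ and for $v$ on $[0,1]$.

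Write $u_0=g_0-g_0(0)$. Integrating by parts on the first cell,
$$\int_0^1R'g_0=g_0(0)\{R(1)-R(0)\}+R(\tfrac1K)u_0(\tfrac1K)+\int_{1/K}^1R'u_0-\int_0^{1/K}R\,dg_0 .$$
By (8) and $|u_0(x)|\le L_0x^\alpha$, the first three terms are $O(K^{-\alpha}\log K)$. By (E) and the lower bounds on $Q$, $w$ and $v$, the last term has absolute value at least $cK^{-\alpha}(\log K)^2$. Thus $|\int R'g_0|\ge K^{-\alpha}$.

Suppose that $g\in\mathcal H_K$ has $\Delta_{(1+5\epsilon)D}(G)\le K^{-3}$. Lemma A.1 with degree $q$ gives $G(x)\le C(x+1/K)$, so $g\le C(1+k)$ on $I^L_k$. As $g$ is constant on cells, (8) gives $|\int R'g|\le CK^{-\alpha(1+\epsilon)}$. Therefore
$$\tfrac12K^{-\alpha}\le\Big|\int R'(g-g_0)\Big|\le K^{-3}\|R'\|_\infty\le K^{-2+o(1)},$$
a contradiction. ∎

## Appendix B. From moments to distribution functions

**Lemma B.1.** *Let $t\to\infty$, and let $G=G_t$ be distributions on $[0,1]$ such that, for each $\epsilon\in(0,1)$, eventually*
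$$\Delta_{(1-\epsilon)t}(G)\le e^{-t}.\tag{9}$$

*(a) Then $\limsup t\|G-G_0\|_\infty\le\pi\max\rho$.*

*(b) Suppose also that $G$ gives mass $1-o(1)$ to at most $(1+o(1))t/2$ intervals of maximal length $o(1/t)$. Then $t\|G-G_0\|_\infty\to\pi\max\rho$ and $tW_1(G,G_0)\to\frac\pi2\int_0^1\rho$. The number of these intervals that meet $[0,x]$ is $\frac t\pi\arcsin\sqrt x+o(t)$.*

*Proof.* Use the variable $\theta\in[0,\pi]$ with $x(\theta)=\sin^2(\theta/2)$. In this variable $G_0$ has density $\tilde\rho(\theta)=\rho(x(\theta))$. Put
$$E(\theta)=(G-G_0)(x(\theta)),\qquad\nu_t(d\theta)=\frac{t}{2\pi\tilde\rho(\theta)}G(d\theta).$$
Lemma A.1 gives
$$t|E(\theta)|\le C(|\sin\theta|+1/t).\tag{10}$$
Small neighbourhoods of $0$ and $\pi$ therefore contribute negligibly to both norms. We work on a compact interval $J\subset(0,\pi)$ and let $J\uparrow(0,\pi)$ at the end.

**Step 1. Local limits.** For any $\theta_t\in J$, put
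$$e_t(s)=\frac t{2\pi\tilde\rho(\theta_t)}E\Big(\theta_t+\frac{2\pi s}t\Big).$$
By (10) and Helly's theorem, every subsequence has a further subsequence along which $e_t$ converges almost everywhere to a bounded function $e$. The measure $\nu=de+ds$ is nonnegative, being the vague limit of the rescaled $\nu_t$. We claim that
$$\int e\varphi=0\quad\text{for all }\varphi\in L^1(\mathbb R)\text{ with }\operatorname{supp}\hat\varphi\subset[-1,1],\tag{11}$$
where $\hat\varphi(\xi)=\int\varphi(s)\exp(-2\pi i\xi s)\,ds$.

By density in $L^1$, we may assume that $\hat\varphi$ is smooth and supported in $[-1+2\epsilon,1-2\epsilon]$. By Poisson summation,
$$\sum_{k\in\mathbb Z}\sum_\pm\varphi\Big(\frac t{2\pi}(\pm\theta-\theta_t+2\pi k)\Big)=P(x(\theta))$$
for a uniformly bounded polynomial $P$ of degree at most $(1-2\epsilon)t$. Integration by parts and (9) give $\int P(G-G_0)\,dx=O(e^{-t})$. For $\theta\in[0,\pi]$, the terms other than the one with $k=0$ and sign $+$ sum to $O(t^{-3})$. Multiply the integral by $t^2$ and substitute $\theta=\theta_t+2\pi s/t$. Dominated convergence then gives (11).

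**Step 2. Proof of (a).** Beurling's function $B$ satisfies $B\ge\operatorname{sgn}$ and $\int(B-\operatorname{sgn})=1$. Its derivative is integrable, with Fourier transform supported in $[-1,1]$ (Vaaler, 1985). At a continuity point $u$ of $e$, integration by parts and (11) give
$$0\le\int(B-\operatorname{sgn})(s-u)\,\nu(ds)=1+2e(u).$$
The same argument applies to $-e(-s)$, so $|e|\le1/2$. Monotonicity of $G$ then gives $\limsup|e_t(0)|\le1/2$, which proves (a).

**Step 3. Rigidity.** Let $\varphi(s)=(\sin\pi s/\pi s)^2$. Applying (11) to translates of $\varphi'$ gives
$$\int\varphi(s-u)\,\nu(ds)=1\qquad\text{for every }u.$$
Thus every atom of $\nu$ has mass at most $1$. If $\nu\{u\}=1$, then $\nu$ is carried by $u+\mathbb Z$, and the same identity shows that each of these points has mass $1$. In that case $e$ is the sawtooth $\frac12-\operatorname{frac}(s-u)$ plus a constant. The constant is zero, because $\int e\varphi=0$ and $\sum_k\varphi(\cdot+k)=1$.

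**Step 4. Proof of (b).** By (10), $\nu_t(J)\sim t|J|/2\pi$. By Step 3, the given intervals $I$ satisfy $\nu_t(I\cap J)\le1+o(1)$ uniformly. So at least $(1-o(1))t|J|/2\pi$ of them meet $J$, for every $J$. As their total number is at most $(1+o(1))t/2$, the arcsine law follows.

If $b$ of the intervals have $\nu_t(I)<1-\kappa$, then
$$\frac{t|J|}{2\pi}\le\frac t2-\kappa b+o(t).$$
Letting $J\uparrow(0,\pi)$ shows that $b=o(t)$ for each fixed $\kappa>0$, and hence for some sequence $\kappa_t\to0$. Call the remaining intervals *full*. On any compact subset of $(0,\pi)$, the $\nu_t$-mass outside the full intervals is $o(t)$.

By (10), there is $C_J$ such that each window $[\theta,\theta+C_J/t]$ with $\theta\in J$ has $\nu_t$-mass at least $1$. By Fubini's theorem, the window meets a full interval for all $\theta\in J$ outside a set of measure $o(1)$. Along such $\theta_t$, every local limit has an atom of mass $1$, and so is a sawtooth. Hence $\int_0^1|e_t|\to1/4$ and $\sup_{[0,2]}|e_t|\to1/2$.

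The second limit gives the Kolmogorov constant. The first gives
$$t\int_J|E(\theta)|x'(\theta)\,d\theta=t\int_J\int_0^1\Big|E\Big(\theta+\frac{2\pi s}t\Big)\Big|ds\ x'(\theta)\,d\theta+o(1)\ \to\ \frac\pi2\int_J\tilde\rho(\theta)x'(\theta)\,d\theta,$$
which yields the Wasserstein constant. ∎

We will apply this deterministic lemma to random $G$. Its hypotheses will be verified with probability tending to one for each fixed tolerance. They then hold with tolerances that decrease slowly to zero, and the conclusions follow in probability.

## Appendix C. Proof of Theorem 4.1

### C.1 Gaussian smoothing

Fix $\tau>0$. Let $\phi$ be the $\mathcal N(0,\tau^2)$ density, let $f_G=G*\phi$ have distribution function $F_G$, and put $r(G)=\sup_z|F_G(z)-F_{G_0}(z)|$. For $x\in[0,1]$ and every $G$ on $[0,1]$,
$$e^{-C(1+|z|)}\le\phi(z-x)/f_G(z)\le e^{C(1+|z|)}.\tag{12}$$
The next lemma uses the Hermite expansion in the manner of Wu and Yang (2020).

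**Lemma C.1.** *(a) If the first $d$ moments of $G$ and $G_0$ differ by at most $\xi$, then $\mathrm{KL}(f_{G_0}\|f_G)\le C\xi^2+C^dd^{-d}$.*

*(b) For $\epsilon\in(0,1)$, all sufficiently small $a>0$, and all $k\ge1$,*
$$\int|F_G-F_{G_0}|e^{az^2}dz\le Cr(G)^{1-\epsilon},\qquad\Delta_k(G)\le C^kk^{k/2}r(G)^{1-\epsilon}.$$
*In particular, $r(G)\le t^{-(1-o(1))t/2}$ implies (9).*

*Proof.* The monic Hermite polynomials satisfy $|H_k(z)|\le(|z|+\sqrt k)^k$, and
$$f_G(z)=\phi(z)\sum_{k\ge0}\frac{H_k(z/\tau)}{\tau^kk!}\int x^kdG .$$
Bound the divergence by $\int(f_G-f_{G_0})^2/f_G$. By (12) and Minkowski's inequality, the square root of this integral is at most $\sum_{k\ge1}C^kk^{-k/2}|\int x^kd(G-G_0)|$. This proves (a).

The first bound in (b) follows from $|F_G-F_{G_0}|(z)\le r(G)^{1-\epsilon}(Ce^{-cz^2})^\epsilon$. For the second, integrate by parts in
$$\int x^kd(G-G_0)=\tau^k\int H_k(z/\tau)\,d(F_G-F_{G_0}),$$
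and use $|H_k'(z/\tau)|\le C^kk^{k/2}e^{az^2}$. Finally, a polynomial of degree $k$ bounded by $1$ on $[0,1]$ has coefficients bounded by $C^k$. ∎

### C.2 Prior mass and change of measure

The least squares estimator $\hat{\boldsymbol\beta}\sim\mathcal N(\boldsymbol\beta,A^{-1})$ is sufficient, so we treat it as the data. By adding independent Gaussian vectors we can realize a Markov chain
$$\boldsymbol\beta\to\boldsymbol Z\to\hat{\boldsymbol\beta}\to\boldsymbol Z',\qquad\boldsymbol Z\mid\boldsymbol\beta\sim\mathcal N(\boldsymbol\beta,\lambda_+^{-1}I_n),\quad\boldsymbol Z'\mid\boldsymbol\beta\sim\mathcal N(\boldsymbol\beta,\lambda_-^{-1}I_n).\tag{13}$$
The latent vector $\boldsymbol Z$ is the device used by Fan et al. (2023). Extend $\mathbb Q$ by giving $(G,\boldsymbol Z,\boldsymbol Z')$ the same conditional law given $\hat{\boldsymbol\beta}$ as under $\mathbb P_L$.

Let $\mathcal K$ be the divergence of the true law of $\hat{\boldsymbol\beta}$ from its marginal law under $\mathbb P_L$. Then $\mathrm{KL}(\mathbb Q\|\mathbb P_L)=\mathcal K$, so every event $\mathcal E$ satisfies
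$$\mathbb Q(\mathcal E)\le\frac{\mathcal K+\log2}{\log(1/\mathbb P_L(\mathcal E))}.\tag{14}$$
This is an entropy version of the change of measure in Appendix C of Shenoy and Weinstein (2026).

**Lemma C.2.** *Let $d=\lfloor\min\{(1-\epsilon)D,\log n\}\rfloor$. For large $n$,*
$$\mathcal K\le nC^dd^{-d}+(\log n)^{5/2}.$$

*Proof.* Let $l=\min\{L,\lfloor\frac94\log_2\log n\rfloor\}$ and $N=2^l$. Condition on the splits of levels $l$ and higher. Then $G=\sum_kp_kG_k$, where $G_k$ is a fixed distribution on $I^l_k$ and $p$ has density (3).

We first find $p^*$, with all $p_k^*\ge m_0/2N$, for which $G$ has the first $d$ moments of $G_0$. If $l=L$, this is Proposition A.2(i). Otherwise $d^2=o(N)$. Suppose $\deg P\le d$ and $a_k=\int P\,dG_k\ge0$ for all $k$, and put $\bar P=\sum_ka_k\mathbb 1_{I^l_k}$. Then
$$\|P-\bar P\|_1\le\sum_k|I^l_k|\int_{I^l_k}|P'|\le\frac{Cd^2}N\|P\|_1 .\tag{15}$$
Hence $\int Pg_0\ge\frac{m_0}2\int\bar P$, and Farkas' lemma provides $p^*$.

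Let $b=m_0/2N^2$. For $y\in[-b,b]^{N-1}$, the vector $p^*+(y,-\sum_ky_k)$ lies in the simplex. Its first $d$ moment errors form a linear function of $y$ with values in $[-1,1]^d$. Divide $[-1,1]^d$ into cubes of side $1/n$. One of them has a preimage $S\subset[0,b]^{N-1}$ of volume at least $b^N(2n)^{-d}$. For $y_0\in S$, every point of $S-y_0$ has moment errors at most $1/n$.

By (3), the set $\mathcal B$ of distributions whose first $d$ moment errors are at most $1/n$ therefore satisfies
$$-\log\Pi_L(\mathcal B)\le CN\log N+d\log(2n)=o\big((\log n)^{5/2}\big).$$
Restricting the prior to $\mathcal B$, and using Jensen's inequality and data processing along (13), we get
$$\mathcal K\le-\log\Pi_L(\mathcal B)+n\sup_{G\in\mathcal B}\mathrm{KL}(f_{G_0}\|f_G),\qquad\tau^2=1/\lambda_+ .$$
Lemma C.1(a) completes the proof. ∎

### C.3 Conclusion

Let $t=\min\{D,d_n\}$. Since $t^t\le n$, Lemma C.2 gives $\mathcal K\le nt^{-(1-2\epsilon)t}$ for large $n$.

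Now take $\tau^2=1/\lambda_-$. Let $F_n$ be the empirical distribution function of $\boldsymbol Z'$, and put $u=t^{-(1-3\epsilon)t/2}$. Under $\mathbb P_L$, given $G$, the $Z_j'$ are i.i.d. from $F_G$. The Dvoretzky–Kiefer–Wolfowitz inequality gives
$$\mathbb P_L(\sup|F_n-F_G|>u)\le2e^{-2nu^2}.$$
By (14), the $\mathbb Q$-probability of this event tends to zero. Under $\mathbb Q$ the $Z'_j$ are i.i.d. from $F_{G_0}$, so also $\mathbb Q(\sup|F_n-F_{G_0}|>u)\to0$.

Thus $r(G)\le2u$ a posteriori, for every small $\epsilon>0$. By Lemma C.1(b), condition (9) holds a posteriori with $t=\min\{D,d_n\}$. Lemma B.1(a) now proves Theorem 4.1. ∎

*Proof of Remark 4.5.* The modified level-$l$ cell containing $x$ has length at least $cN^{-2}$ and at most $C(\sqrt{x(1-x)}/N+N^{-2})$. For $d\le N$, the $L^1$ Bernstein and Markov inequalities improve the last bound in (15) to $C(d/N)\|P\|_1$. The Farkas argument then works for all $d\le cN$, including the case $l=L$, and gives $p^*_k\ge m_0|I^l_k|/2$. Taking $b=cN^{-3}$, the rest of the proof goes through with $cK$ in place of $D$. ∎

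## Appendix D. Proof of Theorem 4.2

Put $\delta=D^{-D/2}$. For large $n$, condition (4) implies (W), $D\le d_n$ and $K\le(\log n)^2$. It also gives
$$\omega_n+\frac{K\log n}n=o(\delta^{2+\gamma}).\tag{16}$$
By Appendix C.3, condition (9) holds a posteriori with $t=D$. In view of Lemma B.1(b), it remains to prove the last assertion of the theorem.

### D.1 Reduction to near-maximizers of a concave likelihood

Under the true law write $\hat{\boldsymbol\beta}=\boldsymbol\beta_0+A^{-1/2}\boldsymbol\xi$, with $\boldsymbol\xi$ standard normal. Take $\tau^2=1/\lambda$ and define
$$U_j=\beta_{0j}+\tau\xi_j,\qquad\ell(G)=\frac1n\sum_{j=1}^n\log f_G(U_j).$$
The $U_j$ are i.i.d. from $f_{G_0}$. Let $\hat G$ maximize $\ell$ over $\mathcal H_K$.

The likelihood of $G$ is proportional to $\int\exp(\boldsymbol\beta^\top A\hat{\boldsymbol\beta}-\frac12\boldsymbol\beta^\top A\boldsymbol\beta)\,G^{\otimes n}(d\boldsymbol\beta)$. Replacing $(A,\hat{\boldsymbol\beta})$ by $(\lambda I_n,\boldsymbol U)$ changes the exponent by $O_P(n\omega_n)$, uniformly over $\boldsymbol\beta\in[0,1]^n$. So the log-likelihood equals $n\ell(G)+O_P(n\omega_n)$ uniformly in $G$, up to an additive constant.

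With probability tending to one, $\max_j|U_j|\le C\sqrt{\log n}$. On that event (12) gives
$$|\ell(G_1)-\ell(G_2)|\le n\|g_1-g_2\|_1 .\tag{17}$$
By (3), the $L^1$ ball of radius $n^{-2}$ about $\hat g$ has prior mass at least $e^{-CK\log n}$. Bayes' formula and (16) now show that, a posteriori,
$$\ell(G)\ge\ell(\hat G)-\delta^{2+\gamma}.\tag{18}$$

### D.2 The size of the misspecification

Proposition A.2(ii) and Lemma C.1(b) give $\min_{G\in\mathcal H_K}r(G)\ge\delta^{1+o(1)}$. Proposition A.2(i) and Lemma C.1(a) give $G^*\in\mathcal H_K$ with $\mathrm{KL}(f_{G_0}\|f_{G^*})\le\delta^{2-o(1)}$. The positive part of $\ell(G_0)-\ell(G^*)$ has mean at most this divergence plus $1/n$. By Markov's inequality, for each $\epsilon>0$ we have $\ell(\hat G)\ge\ell(G_0)-\delta^{2-\epsilon}$ with probability tending to one.

The Hellinger affinity of $f_G$ and $f_{G_0}$ is at most $e^{-r(G)^2/2}$. Applying Markov's inequality to the square root of the likelihood ratio gives
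$$\mathbb P_{g_0}\big(\ell(G)-\ell(G_0)>-r(G)^2+y/n\big)\le e^{-y/2}.$$
Take a union bound over an $n^{-2}$-net of $\mathcal H_K$ and use (17). With probability tending to one,
$$\ell(G)-\ell(G_0)\le-r(G)^2+CK\log n/n\qquad\text{for all }G\in\mathcal H_K .$$
Combining these facts with (16), for every $\epsilon\in(0,1)$ we have, with probability tending to one,
$$r(\hat G)\le\delta^{1-\epsilon},\qquad\ell(G_0)-\ell(\hat G)\ge\delta^{2+\epsilon}.\tag{19}$$

### D.3 The gradient function

Let $F_n$ now be the empirical distribution function of the $U_j$, and define
$$\psi(x)=1-\frac1n\sum_j\frac{\phi(U_j-x)}{f_{\hat G}(U_j)}=\int\frac{\phi(z-x)}{f_{\hat G}(z)}\,d(F_{\hat G}-F_n)(z).$$
First-order optimality of $\hat G$ says that $\psi$ has a nonnegative integral over every terminal cell. Since $\log y\le y-1$, every distribution $G$ on $[0,1]$ satisfies $\int\psi\,dG\le\ell(\hat G)-\ell(G)$. We apply this to $G_0$, using (19), and to any $G\in\mathcal H_K$ satisfying (18). The result is
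$$\|\psi\|_\infty\ge\delta^{2+\epsilon},\qquad\int\psi\,dG\le\delta^{2+\gamma}.\tag{20}$$

Next we bound the derivatives of $\psi$. By (12), the Hermite bound, and $|f_{\hat G}'/f_{\hat G}|\le C(1+|z|)$, for any fixed $a>0$,
$$\Big|\partial_z\partial_x^k\frac{\phi(z-x)}{f_{\hat G}(z)}\Big|\le C^kk^{k/2}e^{az^2},\qquad k\ge1,\ x\in[0,1].$$
For small $a$, the integral $\int|F_n-F_{G_0}|e^{az^2}dz$ has mean $O(n^{-1/2})=o(\delta)$. Integrate by parts in the definition of $\psi$, and use Lemma C.1(b) and (19) with $\epsilon/2$. With probability tending to one,
$$\zeta_k:=\frac{\|\psi^{(k)}\|_\infty}{k!}\le C^kk^{-k/2}\delta^{1-\epsilon}\qquad\text{for all }k\ge1 .\tag{21}$$

### D.4 Counting the spikes

Fix $\eta\in(0,1)$ and $\epsilon<\min\{\gamma,\eta/4\}$, and let $G\in\mathcal H_K$ satisfy (18). Choose $N=2^l$ with $7D/\eta\le N<14D/\eta$. Then $l\le L$ for large $n$. Call a level-$l$ cell $I$ *heavy* if $G(I)\ge N^{-2}$.

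Every level-$l$ cell contains a point where $\psi\ge0$. Since $g$ is constant on terminal cells, we also have $0\le\int_I\psi\,dG\le\int\psi\,dG$. By (20), the closure of a heavy cell therefore contains a point where $0\le\psi\le N^2\delta^{2+\gamma}$.

Let $k$ be the smallest even integer with $k\ge(1+\eta/2)D$. Suppose that there are $k/2+1$ heavy cells whose indices differ pairwise by at least $4$. Then we can choose points $x_0<\dots<x_k$, with gaps at least $1/N$, such that
$$\psi(x_i)\ge0\ \text{ for all }i,\qquad\psi(x_i)\le N^2\delta^{2+\gamma}\ \text{ for even }i .$$
The weights $w_i=\prod_{j\ne i}|x_i-x_j|^{-1}$ satisfy
$$\sum_iw_i\le\frac{(2N)^k}{k!}=e^{O(D)}=\delta^{-o(1)}.$$
The divided difference of $\psi$ at these points is $\sum_i(-1)^iw_i\psi(x_i)$, and its absolute value is at most $\zeta_k$. So the sum of the odd terms exceeds the sum of the even terms by at most $\zeta_k$. Lagrange interpolation with remainder, followed by (21), gives
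$$\|\psi\|_\infty\le\sum_iw_i\psi(x_i)+\zeta_{k+1}\le\delta^{2+\gamma-o(1)}+\zeta_k+\zeta_{k+1}\le\delta^{2+\gamma-o(1)}+\delta^{2+\eta/2-\epsilon-o(1)} .$$
This contradicts the first inequality in (20).

A maximal family of heavy cells with index gaps at least $4$ thus has at most $k/2\le(1+\eta)D/2$ members. Enlarging each member by three cells on either side gives intervals of length at most $7/N\le\eta/D$ that cover all heavy cells. The other cells have total mass at most $1/N\to0$. ∎

## Appendix E. Proof of Theorem 4.3

Use the chain (13) with $\tau^2=1/\lambda_+$, taking $\lambda_+=\lambda$ in case (ii). Under both $\mathbb P_L$ and $\mathbb Q$, the conditional law of $G$ given $(\boldsymbol Z,\hat{\boldsymbol\beta})$ is proportional to $\prod_jf_G(Z_j)\,\Pi_L(dG)$.

**Step 1. Few latent coordinates are large.** Call $Z_j$ *large* if $|Z_j|>T:=(\log n)^{9/10}$. We claim that at most $d_n$ coordinates are large, with $\mathbb Q$-probability tending to one.

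In case (ii), $\boldsymbol Z=\hat{\boldsymbol\beta}$, and the claim follows from the Gaussian tail bound. In case (i), Lemma C.2 with small $\epsilon$ gives $\mathcal K\le1+(\log n)^{5/2}$. Under $\mathbb P_L$, the probability of more than $d_n$ large coordinates is at most $(ne^{-cT^2})^{d_n}\le\exp\{-(\log n)^{2.7}\}$. The claim follows from (14).

**Step 2. The likelihood depends on few functionals.** Let $|z|\le T$. On the complex disc $|x|\le(\log n)^{1/20}$, the function $x\mapsto\phi(z-x)/\phi(z)$ is bounded by $n^{o(1)}$. By Cauchy's estimate, its Taylor polynomial of degree $d=\lceil40d_n\rceil$ approximates it on $[0,1]$ within $n^{-2+o(1)}$. By (12), $f_G(z)/\phi(z)\ge n^{-o(1)}$.

Suppose two distributions share their first $d$ moments, and also the values $f_G(Z_j)$ at the large coordinates. It follows that their values of $\prod_jf_G(Z_j)$ differ by a factor of at most $2$. On the event of Step 1, these are at most $42d_n$ linear conditions.

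**Step 3. Many splits are uneven.** Choose $N=2^l$ with $200d_n\le N<400d_n$. In both cases $K/d_n\to\infty$, so $l<L$ for large $n$. Fix a set $S$ of $N/2$ indices. Condition on $(\boldsymbol Z,\hat{\boldsymbol\beta})$ in the event of Step 1, and on all splits other than $V=(V_{l,k})_{k\in S}$.

The prior of $V$ is uniform on $[0,1]^S$, and $G$ is an affine function of $V$. By Step 2, there is a subspace of dimension at least $N/4$ such that the conditional density of $V$ varies by a factor of at most $2$ on each slice of the cube parallel to it.

Put $\kappa=2^{-11}$, and consider the part of a slice that lies in $[\frac12-\kappa,\frac12+\kappa]^S$. Dilating this part by the factor $1/(8\kappa)$ about any of its points keeps it inside the slice. So the conditional probability that all splits in $S$ lie within $\kappa$ of $1/2$ is at most $2(8\kappa)^{N/4}=2^{1-2N}$.

There are at most $2^N$ choices of $S$. Hence, a posteriori, at least $N/2$ of the level-$l$ splits satisfy $|V_{l,k}-\frac12|>\kappa$.

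**Step 4. Conclusion.** Under $G_0$, each level-$l$ cell has mass at least $m_0/N$ and split proportion $\frac12+o(1)$, uniformly over cells. For each uneven split, therefore, $|G-G_0|\ge c/N$ at an endpoint or at the midpoint of the cell. Since $G$ is nondecreasing and $G_0$ is $M_0$-Lipschitz, $|G-G_0|\ge c/2N$ on an adjacent interval of length $c/(2M_0N)$. These intervals have bounded overlap, and there are at least $N/2$ of them. Thus $W_1(G,G_0)\ge c'/N\ge c'/(400d_n)$ a posteriori, for some $c'>0$. ∎
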